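# When Do Nonlinear Encoders Help? Rates of Shallow and Deep Networks for Nonlinear Functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks for nonlinear functionals often consist of a nonlinear encoder, which extracts sparse features from samples of the input, and a decoder. We ask when such a composition has a better approximation rate than a single hidden layer. If the input class has metric entropy of order $\varepsilon^{-1/r}$, deep ReLU networks with $K$ parameters approximate $\beta$-Hölder functionals at the rate $(\log K)^{-\beta r}$. We prove that one hidden layer attains the same exponent whenever the Hölder condition refers to $L_p$ with $p<\infty$, under a mild sampling assumption. In the supremum norm this fails for every $r$: the worst-case exponent of one hidden layer lies between $\beta r^2/(1+2r)$ and $\beta r^2/(1+r)$, even with unrestricted weights. For convex input classes the exponent jumps at $r=1$. Above this threshold one hidden layer is optimal up to constants, and below it the same two bounds apply as without convexity.

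## 1 Introduction

Neural networks are routinely trained on data whose entries are functions, such as images or coefficients of differential equations. The basic approximation problem behind these applications is to reproduce a nonlinear functional from finitely many samples of its argument. Chen and Chen (1995) showed that one hidden layer suffices in principle, and Mhaskar and Hahm (1997) gave rates. These rates are powers of $\log K$, where $K$ is the number of parameters. Any change in the exponent therefore changes the required size superpolynomially.

Li, Huang, Feng, Zhou and Kutyniok (2026) proposed to improve the exponent by exploiting sparsity. They replace the usual linear encoder by a convolutional network that computes a sparse approximation of the input. For inputs with coefficient decay of order $\alpha$, they obtain the rate $(\log K)^{-\beta(\alpha-3/2)}$ up to powers of $\log\log K$. An upper bound of this kind does not say whether the gain comes from the architecture or from the input class. This leads to the question: *for which inputs does a nonlinear encoder give a rate that one hidden layer cannot reach?*

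We compare with the rate $(\log K)^{-\beta r}$ that deep networks attain on a class of entropy $\varepsilon^{-1/r}$. Our **contributions** are as follows.

- *No gain in $L_p$.* For every $p<\infty$, one hidden layer applied to random samples attains the exponent $\beta r$ (Theorem 3). No dictionary, convexity or linear approximation rate is assumed.
- *A gain in the supremum norm.* For every $r>0$ there is a class, built from sparse combinations of incoherent atoms, on which one hidden layer has exponent at most $\beta r^2/(1+r)$ (Theorem 4). Conversely, the exponent $\beta r^2/(1+2r)$ is always attained. For small $r$, removing the encoder thus replaces $r$ by $r^2(1+o(1))$ in the worst case.
- *A sharp threshold for convex classes.* If the class is convex and $r>1$, one hidden layer matches deep networks in the supremum norm up to constants. For every $r<1$, the class in Theorem 4 can be chosen convex.
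- *Optimal rates for sparse inputs.* On the weighted $\ell_1$ classes of Li et al. (2026), one hidden layer attains $(\log K)^{-\beta(\alpha+1/2)}$, and no depth does better (Corollary 6).

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the main results, Section 5 treats sampling, Section 6 gives examples, and Section 7 concludes. The proofs are in the appendices.

## 2 Related works

### 2.1 Rates for functional approximation

For inputs of smoothness $s$ in $d$ variables, Mhaskar and Hahm (1997) obtained the rate $(\log K/\log\log K)^{-\beta s/d}$ with one hidden layer and smooth activations. Song et al. (2023) obtained the same rate with deep ReLU networks. Lanthaler (2024) bounded the number of bits in any approximant from below in terms of the entropy of the input class.

In a Hilbert space, random projections give linear encoders whose dimension is proportional to the entropy (Cohen et al., 2022; see also Cai et al., 2021). This makes the case $p=2$ of our upper bound plausible. That route is closed for $p>2$, where small linear sketches do not exist (Bar-Yossef et al., 2004).

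### 2.2 Depth separation

Lower bounds for one hidden layer are known for particular targets on $\mathbb R^d$ (Eldan and Shamir, 2016; Daniely, 2017; Safran et al., 2024; Safran, 2026). Their domains have exponentially large covering numbers, so the full Lipschitz class is exponentially hard there at every depth. A separation of rates needs more. The logarithm of the width must exceed the entropy by a power, while the entropy stays controlled at all scales. Elbrächter and Petersen (2026) separate the rates of compositional and dictionary approximation in a different, finite-dimensional setting.

### 2.3 Origins of the techniques

We pass from Fourier representations to networks by a theorem of Klusowski and Barron (2018). Short inclusion–exclusion formulas obtained by random selection appear in Goaoc et al. (2015). Repeated recentering of the Mazur map was used for nearest neighbor search by Bartal and Gottlieb (2019).

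Our lower bound starts from a variant of the dual polynomial of Špalek (2008) and lifts it in the spirit of Sherstov (2011). To handle unrestricted weights we restrict the network to generic lines, much as Carrière et al. (2017) slice finite point sets. Shmalo (2026) controls the weights through the Lipschitz constant of the network; here only its supremum is available.

## 3 Preliminaries and background

### 3.1 Notations

Let $\Omega\subset\mathbb R^d$ be compact, with a probability measure $\nu$. For functions, $\|\cdot\|_p$ is the $L_p(\nu)$ norm if $1\le p<\infty$ and the supremum norm if $p=\infty$. The input class $F$ is a compact subset of the unit ball of $C(\Omega)$; other bounded classes are rescaled.

Given points $\xi=(\xi_1,\dots,\xi_m)$, write $\tilde f=(f(\xi_1),\dots,f(\xi_m))$. On $\mathbb R^m$ we use $\|x\|_{p,m}=(m^{-1}\sum_j|x_j|^p)^{1/p}$, or the maximum norm if $p=\infty$. The Euclidean norm is $|\cdot|$, and $B_1,B_2,B_\infty$ are the usual unnormalized unit balls. Constants $c,C>0$ may change from line to line.

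The entropy $H_p(F,\varepsilon)$ is the logarithm of the least number of closed $\varepsilon$-balls that cover $F$. For subsets of $\mathbb R^m$ it refers to $\|\cdot\|_{p,m}$. A set has *entropy order $r$* if its entropy is at most $A\varepsilon^{-1/r}$ for some $A$ and all $\varepsilon>0$.

**Assumption 1.** $H_\infty(F,\varepsilon)$ is bounded by some power of $1/\varepsilon$ as $\varepsilon\to0$.

This assumption only ensures that point samples are informative. The power does not enter the exponents below.

### 3.2 Functional neural networks

Let $\sigma(t)=\max\{t,0\}$. A *deep* network is a feedforward ReLU network of any depth. A *shallow* network has the form
$$\Phi(x)=a_0+\sum_l a_l\,\sigma(w_l\cdot x+b_l).$$
Shallow networks include every linear encoder followed by a decoder with one hidden layer. Some restriction on the decoder is needed for the comparison, since a deep decoder can itself contain a nonlinear encoder.

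Fix $\beta\in(0,1]$ and define
$$E_K^{\rm deep}(F)_p=\inf_{\xi}\ \sup_{\mathcal P}\ \inf_\Phi\ \sup_{f\in F}|\mathcal P(f)-\Phi(\tilde f)|.$$
Here $\xi$ has at most $K$ points, $\mathcal P$ satisfies $|\mathcal P(f)-\mathcal P(f')|\le\|f-f'\|_p^\beta$, and $\Phi$ has at most $K$ nonzero parameters. Restricting $\Phi$ to be shallow defines $E_K^{\rm sh}(F)_p$. Unrolling a convolutional encoder changes $K$ polynomially, so such encoders are covered. Throughout, $K$ is large.

### 3.3 The rate of deep networks

The following baseline comes from standard arguments, which we record in Appendix A.

**Proposition 1.** *If $F$ satisfies Assumption 1 and has entropy order $r$ in $L_p$, then $E_K^{\rm deep}(F)_p\le C(\log K)^{-\beta r}$. If $H_p(F,\varepsilon)\ge c\varepsilon^{-1/r}$ for small $\varepsilon$, then $E_K^{\rm deep}(F)_p\ge c'(\log K)^{-\beta r}$.*

## 4 Rates of approximating nonlinear functionals without an encoder

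### 4.1 Lipschitz functions of the sample vector

We first bound the size of a shallow network by the entropy of the set of sample vectors. The proof is in Appendix B.

**Theorem 2.** *Let $G\subset[-1,1]^m$ be compact, let $0<\varepsilon\le1/2$, and let $g:\mathbb R^m\to\mathbb R$ be 1-Lipschitz for $\|\cdot\|_{p,m}$. There is a shallow network with error at most $C\varepsilon$ on $G$ whose number of parameters satisfies $\log K\le C\log(m/\varepsilon)+CV$, in each of the following cases.*

1. *$p<\infty$ and $V=(1+H_p(G,\varepsilon))\exp\big(C\sqrt{\log(1/\varepsilon)}\big)$.*
2. *$p=\infty$ and $V=\log(2m)\big(1+H_\infty(G,\varepsilon/\log_2(2m))\big)$.*
3. *$1\le p\le\infty$, $G$ is convex of entropy order $r>1$ with constant $A$, and $V=\varepsilon^{-1/r}$.*

*The constants depend only on $p$ and, in case 3, on $r$ and $A$.*

Each construction produces an approximant whose Fourier transform has controlled total variation. This norm is submultiplicative, so a search for a nearby net point in several stages can be flattened into one layer by multiplying the stages. The difficulty is that a stage is accurate only on the inputs it was designed for and may be very large elsewhere. In case 3 we instead average $g$ over a convex body adapted to all scales of $G$.

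### 4.2 Error bounds for Hölder continuous functionals

**Theorem 3.** *Let $F$ satisfy Assumption 1 and have entropy order $r>0$ in $L_p$.*

1. *If $p<\infty$, then $E_K^{\rm sh}(F)_p\le(\log K)^{-\beta r}\exp\big(C\sqrt{\log\log K}\big)$.*
2. *If $p=\infty$, then $E_K^{\rm sh}(F)_\infty\le C(\log K)^{-\beta r^2/(1+2r)}$.*
3. *If $p=\infty$, $F$ is convex and $r>1$, then $E_K^{\rm sh}(F)_\infty\le C(\log K)^{-\beta r}$.*

The extra factor in part 1 grows more slowly than every power of $\log K$.

### 4.3 Input classes that need an encoder

The next theorem shows that a loss in part 2 is unavoidable and that the threshold in part 3 is sharp. It is proved in Appendix C.

**Theorem 4.** *For every $r>0$ there is a class $F\subset C([0,1])$ of entropy order $r$ in the supremum norm with the following property. For every $\beta\in(0,1]$ and every shallow network $\Phi$ with $K$ neurons, arbitrary real weights and any number of sample points,*
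$$\sup_{f\in F}\Big|\,\|f\|_\infty^\beta-\Phi(\tilde f)\Big|\ \ge\ c\,(\log K)^{-\beta r^2/(1+r)}(\log\log K)^{-3\beta r},$$
*where $c=c(r,\beta)>0$. If $r<1$, then $F$ can be chosen convex and symmetric.*

By Proposition 1, deep networks attain $(\log K)^{-\beta r}$ on this class for all Hölder functionals.

In the construction, the atoms are indexed by a tree of depth $R$. The atoms along a branch add up to a function of norm about $R$, whereas any signed sum of a moderate number of siblings has norm about 1. Sums of siblings therefore add no entropy at the target accuracy, but the network must remain bounded on them. For a shallow network, this forces almost no response to the addition of a single atom, and hence little response to a whole branch.

## 5 Sample size requirements

Call $\xi$ *$\varepsilon$-faithful* if
$$\Big|\,\|f-f'\|_p-\|\tilde f-\tilde f'\|_{p,m}\Big|\le\varepsilon\qquad\text{for all }f,f'\in F.$$

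**Lemma 5.** *Let $N=\exp H_\infty(F,\varepsilon/8)$. If $p<\infty$, then $m\ge C_p\,\varepsilon^{-2p}\log(2N/\eta)$ independent points with law $\nu$ are $\varepsilon$-faithful with probability at least $1-\eta$. If $p=\infty$, there is an $\varepsilon$-faithful set with $m\le N^2$.*

The networks in Theorem 3(1) thus use a number of random samples that is polynomial in $\log K$. We have not optimized this polynomial, and it is larger than that of Li et al. (2026).

For $p=\infty$, Theorem 2(2) gives the exponent $\beta r$ whenever faithful sets with $\log m=\varepsilon^{-o(1)}$ exist. The separation in Theorem 4 therefore requires inputs that must be sampled very finely.

## 6 Explicit rates for specific input function spaces

### 6.1 Fast coefficient decay and mixed smoothness

For continuous functions $u_i$ with $\|u_i\|_\infty\le1$, let
$$A_1^\alpha=\Big\{\sum_i c_iu_i:\ \sum_i|c_i|\,i^\alpha\le1\Big\}.$$
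Let $W_A^{a,b}$ be the mixed smoothness class on $\mathbb T^d$ used by Li et al. (2026). It consists of the functions whose Fourier coefficients in the $j$-th dyadic hyperbolic layer have $\ell_1$ norm at most $2^{-aj}\max\{j,1\}^{(d-1)b}$, for all $j\ge0$.

**Corollary 6.** *If $\alpha>1/2$, then $E_K^{\rm sh}(A_1^\alpha)_2\le C(\log K)^{-\beta(\alpha+1/2)}$. If $(u_i)$ is an infinite orthogonal system with equal nonzero norms, a matching lower bound holds for deep networks. For $a>0$ and the uniform measure, $E_K^{\rm sh}(W_A^{a,b})_2$ and $E_K^{\rm deep}(W_A^{a,b})_2$ both equal $(\log K)^{-\beta(a+1/2)+o(1)}$.*

### 6.2 Sobolev functions in the supremum norm

**Corollary 7.** *Let $F$ be the closure in $C([0,1]^d)$ of the unit ball of $W_q^s$, where $1\le q\le\infty$ and $s>d$ is an integer. Then $E_K^{\rm sh}(F)_\infty\asymp E_K^{\rm deep}(F)_\infty\asymp(\log K)^{-\beta s/d}$.*

This includes $q=1$, where nonlinear approximation of the inputs is strictly faster than linear approximation.

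### 6.3 Discussion

Table 1 gives the supremum of the numbers $\gamma$ for which the error is $O((\log K)^{-\beta\gamma})$ on all classes of the stated type.

| Classes of entropy order $r$ | Norm | Deep | One hidden layer |
|---|---|---|---|
| All satisfying Assumption 1 | $L_p$, $p<\infty$ | $r$ | $r$ |
| Convex, $r>1$ | supremum | $r$ | $r$ |
| Convex, $r<1$ | supremum | $r$ | between $\frac{r^2}{1+2r}$ and $\frac{r^2}{1+r}$ |
| All | supremum | $r$ | between $\frac{r^2}{1+2r}$ and $\frac{r^2}{1+r}$ |

*Table 1: Worst-case exponents.*

The dimension-independent exponents of Li et al. (2026) are therefore a property of their input classes. Nonlinear encoding does improve the exponent in the supremum norm, which their encoder theorem does not cover.

## 7 Conclusion and future work

Whether depth improves the worst-case exponent for Hölder functionals is decided by two thresholds: $p=\infty$ for general classes, and $r=1$ for convex classes in the supremum norm. We have not determined the exact exponent in the last two rows of Table 1, nor the convex case $r=1$. We also do not know whether the subpolynomial factor in Theorem 3(1) is needed. All results concern approximation, and their analogues for training remain open.

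## Appendix A. Proof of Proposition 1

**Reduction to sample vectors.** Let $\xi$ be $\varepsilon$-faithful and put $G=\{\tilde f:f\in F\}$. Given $\mathcal P$, the function
$$g(x)=\inf_{f\in F}\big\{\varepsilon^{1-\beta}\mathcal P(f)+\|x-\tilde f\|_{p,m}\big\}$$
is 1-Lipschitz. Faithfulness and the inequality $t^\beta\le\varepsilon^{\beta-1}t+\varepsilon^\beta$ give
$$|\mathcal P(f)-\varepsilon^{\beta-1}g(\tilde f)|\le2\varepsilon^\beta,\qquad H_p(G,3\varepsilon)\le H_p(F,\varepsilon).\tag{1}$$
An error $C\varepsilon$ for $g$ on $G$ thus yields an error $C'\varepsilon^\beta$ for $\mathcal P$.

**Upper bound.** By Lemma 5 we may take $\log m=O(\varepsilon^{-1/r})$. Let $x_1,\dots,x_N$ be the centers of a minimal $3\varepsilon$-cover of $G$. Choose linear functionals $\lambda_{ik}$ of norm one with $\lambda_{ik}(x_k-x_i)=\|x_k-x_i\|_{p,m}$. Then
$$\Phi(x)=\min_i\big\{g(x_i)+\max_k\lambda_{ik}(x-x_i)\big\}$$
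is 1-Lipschitz and agrees with $g$ at every $x_k$. Its error on $G$ is at most $6\varepsilon$. It is a ReLU network of size polynomial in $N$ and $m$, so $\log K=O(\varepsilon^{-1/r})$.

**Lower bound.** All admissible networks are instances of one feedforward graph with $O(K^2)$ parameters and operations. Their signs have VC dimension $O(K^4)$ (Goldberg and Jerrum, 1995). On an $\varepsilon$-separated subset of $F$, every choice of values $\pm\varepsilon^\beta/2$ extends to an admissible functional by McShane's formula. If $E_K^{\rm deep}<\varepsilon^\beta/2$, the subset is shattered. Hence $H_p(F,\varepsilon)\le C\log K$. ∎

## Appendix B. Proofs of Theorems 2 and 3

Throughout, $\|\cdot\|=\|\cdot\|_{p,m}$, and we normalize $g(0)=0$.

### B.1 Fourier norms and grids

If $u(x)=\int e^{iw\cdot x}d\mu(w)$ for a finite complex measure $\mu$, let $\|u\|_{\mathcal F}$ be the total variation of $\mu$. We use the following consequence of Klusowski and Barron (2018, Theorem 2). If $u$ is real, $\mu$ has a density, and $v=\int\|w\|_1^2\,d|\mu|<\infty$, then a shallow network with $n+2$ neurons approximates $u$ on $[-1,1]^m$ within $Cv\sqrt{(m+\log n)/n}$.

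**Lemma 8.** *Let $0<\tau\le\varepsilon$, and let $u$ be real with $|u-g|\le\varepsilon'$ on $G+\tau B_\infty$. Then a shallow network with $\log K\le C\log\big(m(2+\|u\|_{\mathcal F})/\tau\big)$ approximates $g$ on $G$ within $\varepsilon'+3\tau$.*

*Proof.* Multiply $u$ by a sufficiently flat Gaussian. This gives $\mu$ a density, does not increase $\|u\|_{\mathcal F}$, and changes $u$ by at most $\tau$ on $[-2,2]^m$.

Next convolve in each coordinate with a fixed smooth probability density rescaled to $[-\tau,\tau]$. This adds at most $\tau$ to the error on $G$. The Fourier multiplier is bounded by $C(\tau\|w\|_\infty)^{-2}$, so $v\le Cm^2\tau^{-2}\|u\|_{\mathcal F}$. Apply the cited theorem with accuracy $\tau$. ∎

For cases 1 and 2 we work on the sets
$$\Lambda=(\varepsilon\mathbb Z\cap[-2,2])^m,\qquad Y=\Lambda\cap(G+2\varepsilon B_\infty).$$
A *cylinder* is the indicator of a set $\{y\in\Lambda:y_j=a_j\text{ for }j\in T\}$. For $u:\Lambda\to\mathbb R$, let $\operatorname{wt}(u)$ be the least $\ell_1$ norm of the coefficients in an expansion of $u$ into cylinders. This is a submultiplicative norm.

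**Lemma 9.** *If $|u-g|\le\varepsilon'$ on $Y$, then a shallow network with $\log K\le C\log\big(m(2+\operatorname{wt}(u))/\varepsilon\big)$ approximates $g$ on $G$ within $\varepsilon'+4\varepsilon$.*

*Proof.* Replace each cylinder by $\prod_{j\in T}(1-|x_j-a_j|/\varepsilon)_+$, which has Fourier norm 1. At $x\in G+\varepsilon B_\infty$, the resulting function equals $\mathbb E\,u(y)$, where $y\in Y$ is obtained by independent unbiased rounding of the coordinates of $x$. It is therefore within $\varepsilon'+\varepsilon$ of $g(x)$. Apply Lemma 8. ∎

We also use Möbius inversion. Let $\varphi$ assign a coordinate unit vector to each member of a family of finite sets closed under taking subsets. Put $\varphi^\circ(V)=\sum_{V'\subset V}(-1)^{|V\setminus V'|}\varphi(V')$. Then
$$\varphi(A)=\sum_{V\subset A}\varphi^\circ(V),\qquad\|\varphi^\circ(V)\|_1\le2^{|V|}.\tag{2}$$

### B.2 Proof of Theorem 2 for $p<\infty$

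Let $\Sigma\subset[-1,1]^m$ be the centers of a minimal $\varepsilon$-cover of $G$, and let $N=|\Sigma|$. Every $y\in Y$ is within $3\varepsilon$ of some $s_y\in\Sigma$. The next lemma halves the radius of a ball known to contain $y$.

**Lemma 10.** *There are $c_1,C_1>0$, depending only on $p$, with the following property. Let $z\in\Sigma$, $\rho\ge C_1\varepsilon$, $h\ge C_1\log(2N)$, and $\Sigma_z=\{s\in\Sigma:\|s-z\|\le2\rho\}$. There is a map $q=(q_s):\Lambda\to\mathbb R^{\Sigma_z}$ such that:*

1. *$\sum_s\operatorname{wt}(q_s)\le\varepsilon^{-C_1h}$.*
2. *$\|q(y)\|_1\le(2+\|y-z\|/\rho)^{C_1h}$ for every $y\in\Lambda$.*
3. *If $y\in Y$ and $\|y-z\|\le\rho$, then $q(y)$ is within $(C_1\varepsilon/\rho)^{c_1h}$ in $\ell_1$ of a probability vector supported on $\{s\in\Sigma_z:\|s-y\|\le\rho/2\}$.*

*Proof.* Let $\lambda$ be the measure on $\{1,\dots,m\}\times[-2,2]$ with density $\frac{hp}{m\rho^p}|t-z_j|^{p-1}$ at $(j,t)$. Let $U(y)$ consist of the pairs $(j,t)$ with $t$ between $z_j$ and $y_j$. Then $\lambda(U(y))=h\|y-z\|^p/\rho^p$.

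The Mazur map $\mathsf M(t)=\operatorname{sgn}(t)|t|^p$ satisfies
$$2^{1-p}|a-b|^p\le|\mathsf M(a)-\mathsf M(b)|\le p|a-b|(|a|+|b|)^{p-1}.$$
With Hölder's inequality this gives, for $y,y'$ within $2\rho$ of $z$,
$$2^{1-p}h\Big(\frac{\|y-y'\|}{\rho}\Big)^p\le\lambda\big(U(y)\triangle U(y')\big)\le p4^{p-1}h\,\frac{\|y-y'\|}{\rho}.\tag{3}$$

Let $\Pi$ be a Poisson process with intensity $\lambda$. Put $A(y)=\Pi\cap U(y)$ and $\kappa=8^{-p}$. Let $\mathcal E$ be the event that, for all $s,s'\in\Sigma_z$,
$$|A(s)|\le3\cdot2^ph,\qquad\text{and}\qquad|A(s)\triangle A(s')|>\kappa h\ \text{ whenever }\|s-s'\|\ge\rho/4.$$
By (3), Poisson tail bounds and a union bound, $\mathbb P(\mathcal E)\ge1/2$ if $C_1$ is large.

For $A\subset\Pi$, let $\varphi(A)=e_s$, where $s\in\Sigma_z$ minimizes $|A\triangle A(s)|$; ties are broken in a fixed order. With $J=\lceil(3\cdot2^p+1)h\rceil$, define
$$q(y)=\mathbb E\Big[\sum_{V\subset A(y),\ |V|\le J}\varphi^\circ(V)\ \Big|\ \mathcal E\Big].$$

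A Poisson set of mean size $b$ has on average $b^k/k!$ subsets of size $k$. Also, $\sum_{k\le J}(ah)^k/k!\le a^Je^h$ for $a\ge1$. Together with (2), these facts prove claim 2. The function $y\mapsto\mathbf 1\{V\subset A(y)\}$ depends on at most $|V|$ coordinates, so its weight is at most $(5/\varepsilon)^{|V|}$. The total mass of $\lambda$ is at most $2h(3/\rho)^p$. The same computation therefore proves claim 1.

For claim 3, take $C_1\ge12$, so that $s_y\in\Sigma_z$ and $\|y-s_y\|\le\rho/4$. By (3), $Z=|A(y)\triangle A(s_y)|$ is Poisson with mean at most $Ch\varepsilon/\rho$. Hence
$$\mathbb P(Z\ge\kappa h/2)\le(C\varepsilon/\rho)^{\kappa h/2}.$$
On $\mathcal E\cap\{Z<\kappa h/2\}$ we have $|A(y)|\le J$, so the sum defining $q$ equals $\varphi(A(y))=e_s$. Moreover, $|A(s)\triangle A(s_y)|\le2Z<\kappa h$. Thus $\|s-s_y\|<\rho/4$ and $\|s-y\|\le\rho/2$.

On $\{Z\ge\kappa h/2\}$ the sum has $\ell_1$ norm at most $3^{|A(y)|}$. Replacing it there by $e_{s_y}$ turns $q(y)$ into a probability vector with the required support. Since $\mathbb E\,9^{|A(y)|}\le e^{8h}$, Cauchy–Schwarz bounds the change by $4e^{4h}(C\varepsilon/\rho)^{\kappa h/4}$. This proves claim 3 with $c_1=\kappa/4$. ∎

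We now chain the stages. Let $\rho_\ell=2^\ell C_1\varepsilon$, and let $L\ge0$ be least with $\rho_L\ge3$. Put
$$h_\ell=h_0e^{a\sqrt\ell},\qquad a^2=32C_1/c_1,\qquad h_0=C\log(2N/\varepsilon),$$
with $C$ large. Let $q^{\ell,z}$ be the map of Lemma 10 for $(z,\rho_\ell,h_\ell)$, and define
$$u_{0,z}\equiv g(z),\qquad u_{\ell,z}=\sum_s q_s^{\ell,z}\,u_{\ell-1,s}.$$
Let $\Delta_\ell$ be the maximum of $|u_{\ell,z}(y)-g(y)|$ over $z\in\Sigma$ and $y\in Y$ with $\|y-z\|\le\rho_\ell$. Then $\Delta_0\le\rho_0$.

Fix such a pair $(y,z)$ with $\ell\ge1$. Every center occurring in the expansion of $u_{\ell,z}$ lies within $4\rho_\ell$ of $z$, hence within $5\rho_\ell$ of $y$. Claim 2 and the inequality $2+5\cdot2^i\le2^{4i}$ give, for $s\in\Sigma_z$,
$$\log_2|u_{\ell-1,s}(y)|\le4C_1\sum_{i=1}^{\ell-1}i\,h_{\ell-i}\le4C_1h_\ell\sum_{i\ge1}i\,e^{-ai/(2\sqrt\ell)}\le\frac{16C_1\ell h_\ell}{a^2}=\frac{c_1\ell h_\ell}{2}.$$
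The error in claim 3 is at most $2^{-c_1\ell h_\ell}$, which outweighs this growth. Therefore
$$\Delta_\ell\le\Delta_{\ell-1}+2^{-c_1\ell h_\ell/2}\le\Delta_{\ell-1}+\varepsilon^\ell.$$
For any $z\in\Sigma$, the function $u_{L,z}$ is thus within $(C_1+2)\varepsilon$ of $g$ on all of $Y$. By claim 1 and $L\le C\log(1/\varepsilon)$,
$$\log\operatorname{wt}(u_{L,z})\le C_1\log(1/\varepsilon)\sum_{\ell\le L}h_\ell\le\log(2N)\exp\big(C\sqrt{\log(1/\varepsilon)}\big).$$
Lemma 9 finishes the proof. ∎

### B.3 Proof of Theorem 2 for $p=\infty$

We obtain error $C\varepsilon\log(2m)$ with $V=\log(2m)(1+H_\infty(G,\varepsilon))$. The statement follows on replacing $\varepsilon$ by $\varepsilon/\log_2(2m)$.

Partition $Y$ into at most $N=\exp H_\infty(G,\varepsilon)$ cells of diameter at most $\delta=6\varepsilon$. Within a cell, each coordinate takes at most 7 values. Put $h=4\log(2N)$ and
$$D_t(y,z)=\{j:|y_j-z_j|>t\},\qquad Y_{\ell,z}=\{y\in Y:|D_{5\delta\ell}(y,z)|\le m2^{-\ell}\}.$$

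We claim that for every $\ell\ge0$ and $z\in\Lambda$ there is a map $q:\Lambda\to\mathbb R^\Lambda$ with $\sum_{z'}\operatorname{wt}(q_{z'})\le e^{Ch}$ and the following property. For each $y\in Y_{\ell,z}$, the vector $q(y)$ equals $e_{z'}$ for some $z'$ with $y\in Y_{\ell+1,z'}$.

Write $t=5\delta\ell$ and $w=m2^{-\ell}$. Choose a representative in $Y_{\ell,z}$ from each cell that meets this set, and let $s_y$ be the representative of $y$. For a representative $s$, define $z^s$ by $z^s_j=s_j$ if $|s_j-z_j|>t+2\delta$, and $z_j^s=z_j$ otherwise.

There is a set of coordinates $T$ such that, for all representatives $s,s'$:

- $|T\cap D_t(s,z)|\le3h$;
- $T$ meets $D_{t+4\delta}(s,z^{s'})$ whenever that set has more than $w/2$ elements.

Indeed, if each coordinate is included independently with probability $\min\{1,h/w\}$, the failure probability is at most $Ne^{-h}+N^2e^{-h/2}<1$.

Define the sketch $A(y)=\{(j,y_j):j\in T\cap D_{t+\delta}(y,z)\}$. Suppose that $y,y'\in Y_{\ell,z}$ have the same sketch. Put $s=s_y$ and $s'=s_{y'}$, and let $j\in T$.

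- If $|s'_j-z_j|>t+2\delta$, then $j$ occurs in the sketch. So $y_j=y'_j$ and $|s_j-z_j^{s'}|\le2\delta$.
- Otherwise $z_j^{s'}=z_j$ and $|y'_j-z_j|\le t+3\delta$. Either $y_j=y'_j$ or $|y_j-z_j|\le t+\delta$, so $|s_j-z_j^{s'}|\le t+4\delta$.

Thus $T$ misses $D_{t+4\delta}(s,z^{s'})$, which therefore has at most $w/2$ elements. It follows that $y\in Y_{\ell+1,z^{s'}}$. Choosing one $y'$ for each sketch gives a rule $\varphi$ that assigns a valid new center to every sketch.

For $y\in Y_{\ell,z}$ we have $D_{t+\delta}(y,z)\subset D_t(s_y,z)$. The family $\mathcal A$ of all subsets of these sketches hence has at most $N8^{3h}$ members, each of size at most $3h$. Extend $\varphi$ arbitrarily to $\mathcal A$ and set
$$q(y)=\sum_{V\in\mathcal A}\varphi^\circ(V)\,\mathbf 1\{V\subset A(y)\}.$$
Each indicator is a cylinder, so (2) proves the claim.

Let $L=\lfloor\log_2m\rfloor+1$. On $Y_{L,z}$, the constant $u_{L,z}=g(z)$ is within $5\delta L$ of $g$. Define $u_{\ell,z}=\sum_{z'}q_{z'}u_{\ell+1,z'}$ by descending induction, using the map $q$ for $(\ell,z)$. The same error bound then holds on $Y_{\ell,z}$. Since $Y_{0,0}=Y$ and $\operatorname{wt}(u_{0,0})\le2e^{ChL}$, Lemma 9 finishes the proof. ∎

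### B.4 Proof of Theorem 2 for convex sets

Let $B$ be the unit ball of $\|\cdot\|$, let $\tau=\varepsilon m^{-r}$, and put $G_0=G-G+\tau B_\infty$. This is a symmetric convex body, and for all $\delta>0$,
$$H_p(G_0,3\delta)\le2H_p(G,\delta)+m\log\lceil\tau/\delta\rceil\le C\delta^{-1/r}.$$
We construct a symmetric convex body $Q\subset\varepsilon B$ with
$$\operatorname{vol}(G_0+Q)\le\exp(C\varepsilon^{-1/r})\operatorname{vol}(Q).\tag{4}$$

Since $r>1$, we can fix $a\ge8$ with $4a^{1/r-1}\le1/2$. Let $b=a/2$ and $\delta_j=\varepsilon a^{-j}$. Define
$$G_j=G_0\cap\delta_jB\quad(j\ge1),\qquad Q_j=\sum_{i\ge j}b^iG_i,\qquad k_j=\log\frac{\operatorname{vol}Q_j}{\operatorname{vol}Q_{j+1}}\quad(j\ge0),$$
where the sums are Minkowski sums. Then $Q=Q_1\subset\varepsilon B$ and $Q_0=G_0+Q$.

Let $Z_j$ be a maximal subset of $G_j$ with pairwise distances greater than $2\delta_{j+1}$. Then $\log|Z_j|\le C\delta_{j+1}^{-1/r}$. By convexity and symmetry, $G_j\subset Z_j+2G_{j+1}$. Hence
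$$Q_j\subset b^jZ_j+(1+2/b)\,b^{j+1}G_{j+1}+Q_{j+2}.$$
By the Brunn–Minkowski inequality, $t\mapsto\log\operatorname{vol}(t\,b^{j+1}G_{j+1}+Q_{j+2})$ is concave. It increases by $k_{j+1}$ on $[0,1]$, so it increases by at most $(2/b)k_{j+1}$ on $[1,1+2/b]$. Therefore
$$k_j\le C\delta_{j+1}^{-1/r}+(4/a)\,k_{j+1}.$$
For large $j$ we have $G_j=\delta_jB$, so $k_j$ is eventually constant. Iterating gives $k_0\le C\varepsilon^{-1/r}\sum_j(4a^{1/r-1})^j$, which is (4).

Fix $x_0\in G$. Then $W=x_0+G_0$ contains $G+\tau B_\infty$. Put
$$u=(g\,\mathbf 1_{W+Q})*\mathbf 1_Q/\operatorname{vol}Q.$$
For $x\in W$, the value $u(x)$ is the mean of $g$ over $x+Q$, so $|u-g|\le\varepsilon$ on $W$. Since $|g|\le4$ on $W+Q$, Cauchy–Schwarz and Plancherel's theorem give
$$\|u\|_{\mathcal F}\le4\big(\operatorname{vol}(W+Q)/\operatorname{vol}Q\big)^{1/2}.$$
Now use (4) and Lemma 8. ∎

### B.5 Proof of Theorem 3

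Take an $\varepsilon$-faithful sample from Lemma 5 and apply Theorem 2 to the function $g$ in (1).

If $p<\infty$, then $\log m=O(\log(1/\varepsilon))$. Case 1 at scale $3\varepsilon$ gives $\log K\le\varepsilon^{-1/r}\exp\big(C\sqrt{\log(1/\varepsilon)}\big)$.

If $p=\infty$, then $\log m=O(\varepsilon^{-1/r})$. Sampling is a linear contraction, so $G$ inherits convexity and the entropy bound at all scales. Case 3 gives $\log K\le C\varepsilon^{-1/r}$. Case 2 gives
$$\log K\le C(\log2m)^{1+1/r}\varepsilon^{-1/r}\le C\varepsilon^{-(1+2r)/r^2}.$$
In each case the error is $O(\varepsilon^\beta)$. Solving for $\varepsilon$ proves the theorem. ∎

## Appendix C. Proof of Theorem 4

### C.1 Shallow networks with unrestricted weights

The first lemma says that a bounded shallow network correlates weakly with a measure whose Fourier transform is small.

**Lemma 11.** *Let $\Gamma\subset\rho B_2\subset\mathbb R^M$ be compact and connected, with $0<\tau\le1\le\rho$. Let $\mu_0$ be a signed measure on $\Gamma$ of total variation at most 3 that annihilates affine functions. Let $\mu$ be its convolution with the uniform distribution on $\tau B_2$, and suppose $\sup|\hat\mu|\le\kappa\le1$. If a shallow network $h$ with $K$ neurons satisfies $|h|\le1$ on $\Gamma+3\tau B_2$, then*
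$$\Big|\int h\,d\mu\Big|\le(2KM\rho/\tau)^C\kappa^{1/4},$$
*where $C$ is absolute.*

*Proof.* Write $X\preceq X'$ for $X\le(2KM\rho/\tau)^CX'$, and let $\bar x=(x,1)$. Up to an affine function, $h(x)=\sum_la_l|\theta_l\cdot\bar x|$ with unit vectors $\theta_l=(w_l,b_l)$. Thus
$$\int h\,d\mu=\sum_la_l\Psi(\theta_l),\qquad\Psi(\theta)=\int|\theta\cdot\bar x|\,d\mu(x).$$

If $x$ is uniform on a ball with radius in $[\tau/10,\tau]$ and center in $2\rho B_2$, then for $\theta\ne0$,
$$\mathbb P\big(|\theta\cdot\bar x|\le s|\theta|\big)\preceq s.\tag{5}$$
To see this, let $\theta=(w,b)$ be a unit vector. If $|w|\le1/(10\rho)$, then $|\theta\cdot\bar x|\ge1/2$. Otherwise $w\cdot x$ has density at most $C\rho\sqrt M/\tau$.

*Step 1: $\Psi$ has a small Lipschitz constant.* Use $|t|=\frac2\pi\int_0^\infty(1-\cos st)s^{-2}ds$. Since $\mu$ has mass zero, for $|\theta|\le2$ we get
$$|\Psi(\theta)|\le C\int_0^\infty\min\{\rho^2,\kappa s^{-2}\}\,ds\preceq\kappa^{1/2}.$$
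Also, $\nabla\Psi(\theta)=\int\operatorname{sgn}(\theta\cdot\bar x)\,\bar x\,d\mu$. By (5), $|\nabla\Psi(\theta')-\nabla\Psi(\theta)|\preceq|\theta'-\theta|$ when $|\theta|=1$. Taylor's formula with step $\kappa^{1/4}/2$ yields $|\nabla\Psi|\preceq\kappa^{1/4}$ on the unit sphere. By homogeneity, this holds at every $\theta\ne0$.

*Step 2: localization.* Call $i$ active if the hyperplane $\theta_i\cdot\bar x=0$ contains a point $x_i$ of the connected set $\Gamma+\tau B_2$. If $i$ is not active, then $|\theta_i\cdot\bar x|$ is affine on that set, so $\Psi(\theta_i)=0$.

Let $\eta=\tau/(100\rho^2)$. With indices running over the active set, define
$$\gamma_i(\theta)=\big(1-\operatorname{dist}(\theta/|\theta|,\{\pm\theta_i\})/\eta\big)_+,\qquad\Psi_i=\Psi\,\gamma_i\prod_{i'<i}(1-\gamma_{i'}).$$
Each $\Psi_i$ is even, homogeneous of degree one, and Lipschitz with constant $\preceq\kappa^{1/4}$. Moreover, $\sum_i\Psi_i(\theta_l)=\Psi(\theta_l)$ for every $l$. It suffices to bound $\sum_la_l\Psi_i(\theta_l)$ for one active $i$.

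Since $|x_i|\le2\rho$, we have $|w_i|\ge1/(3\rho)$. Let $v=w_i/|w_i|$. By the choice of $\eta$, if $\theta=(w,b)$ satisfies $\Psi_i(\theta)\ne0$ and $|x-x_i|\le\tau/10$, then
$$|\theta|\le4\rho\,|w\cdot v|,\qquad|\theta\cdot\bar x|\le\tfrac\tau2|w\cdot v|.\tag{6}$$

*Step 3: a generic line.* Terms with $w_l\cdot v=0$ have $\Psi_i(\theta_l)=0$ and are constant in the direction $v$. Rescale the other $\theta_l$ and $a_l$ so that $w_l\cdot v=1$. This does not change $a_l\Psi_i(\theta_l)$.

Apply (5) to the differences $\theta_l-\theta_{l'}$ and take a union bound. We obtain $x$ with $|x-x_i|\le\tau/10$ such that the numbers $t_l=-\theta_l\cdot\bar x$ satisfy $|\theta_l-\theta_{l'}|\preceq|t_l-t_{l'}|$ for all $l,l'$.

Set $\chi(t_l)=\Psi_i(\theta_l)$, and $\chi(t)=0$ for $|t|\ge\tau$. By (6), this is consistent and Lipschitz with constant $\preceq\kappa^{1/4}$. Extend $\chi$ to $\mathbb R$ with the same constant.

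The function $\phi(t)=h(x+tv)$ equals $\sum_la_l|t-t_l|$ plus an affine function. Integration by parts gives
$$2\sum_la_l\Psi_i(\theta_l)=\int\chi\,d\phi'=-\int_{-\tau}^{\tau}\chi'\phi'\,dt.$$
On $[-\tau,\tau]$ we have $|\phi|\le1$, and $\phi$ has at most $K+1$ affine pieces. So $\int_{-\tau}^\tau|\phi'|\le2(K+1)$, and the lemma follows. ∎

### C.2 A signed measure on sparse vectors

For an integer $R$, set
$$S=\lceil R^{1+1/r}\rceil,\quad L=1000R,\quad k=LS^2,\quad M=S^a,\quad\tau=M^{-r-2},\quad\delta_*=M^{-1/4}.$$
The integer $a=a(r)$ is fixed and large. All statements below are for sufficiently large $R$.

**Lemma 12.** *There are vectors $y_1,\dots,y_N\in\{0,\pm1\}^M$, with $N\le e^{4S}$ and at most $k$ nonzero entries each, and a symmetric signed measure $\eta$ of mass zero on $\{\pm y_i\}$, such that:*

1. *$\eta$ is within $14/L$ in total variation of $\eta_0-\eta_1$. Here $\eta_0$ is the unit mass at $0$, $\eta_1$ is a probability measure on $\{\pm e_j\}$, and both are supported in $\{\pm y_i\}$.*
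2. *$|\hat\eta(w)|\le4e^{-S}$ whenever $|w|^2\le2M/k$.*
3. *If $|I|\le2M^{1/4}$, then $\sum_{i\in I}\pm y_i\in B_\infty+8S|I|B_1$ for all choices of signs.*

*Proof.* Let $\mathcal N=\{0,1\}\cup\{Li^2:1\le i\le S\}$. Let $\psi(t)$, $t\in\mathcal N$, be the divided difference weights, normalized by $\psi(0)=1$. They annihilate polynomials of degree at most $S$, and
$$|\psi(Li^2)|=\frac1{Li^2-1}\prod_{j\ne i}\frac{j^2}{|i^2-j^2|}=\frac1{Li^2-1}\cdot\frac{2(S!)^2}{(S-i)!\,(S+i)!}\le\frac4{Li^2}.$$
These numbers sum to at most $7/L$. Since $\sum\psi=0$, also $|\psi(1)+1|\le7/L$. In particular, $\sum|\psi|\le3$.

Let $\lambda_t$ be uniform on the vectors in $\{0,\pm1\}^M$ with $t$ nonzero entries. Let $\bar e_n$ be the average of $\prod_{j\in J}(1-\cos w_j)$ over the sets $J$ of size $n$. Then
$$\hat\lambda_t(w)=\sum_n(-1)^n\binom tn\bar e_n.$$
If $|w|^2\le2M/k$, Maclaurin's inequality gives $0\le\bar e_n\le\bar e_1^{\,n}\le k^{-n}$. The terms with $n\le S$ are annihilated by $\psi$, so
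$$\Big|\sum_t\psi(t)\hat\lambda_t(w)\Big|\le3\sum_{n>S}\frac1{n!}\le e^{-S}.$$

For each $t\in\mathcal N$, draw $\lceil e^{3S}\rceil$ independent vectors from $\lambda_t$, and let $\eta_t$ be their symmetrized empirical measure. These vectors form the list $(y_i)$. Put $\eta=\sum_t\psi(t)\eta_t$. Claim 1 is immediate.

The functions $\hat\eta_t$ and $\hat\lambda_t$ are $2\pi$-periodic and $k$-Lipschitz in the maximum norm. Hoeffding's inequality on a grid with $e^{O(MS)}$ points shows that $\sup|\hat\eta_t-\hat\lambda_t|\le e^{-S}$ for all $t$, except with probability $\exp(O(MS)-e^S/8)=o(1)$. This gives claim 2.

For claim 3, fix $I$ and expose the nonzero positions of the $y_i$, $i\in I$, one at a time. Each repeats an earlier position with conditional probability at most $2|I|k/M$. The probability of at least $n$ repeats is therefore at most $(2|I|^2k^2/M)^n\le2^{-n}$. A union bound shows that, with probability $1-o(1)$, every admissible $I$ has at most $8S|I|$ repeats. First occurrences contribute a vector in $B_\infty$, and repeats contribute a vector in $8S|I|B_1$. ∎

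### C.3 The input class at one scale

Let $W\subset\{\pm M^{-1/2}\}^M$ be a multiset of size $O(M^2)$ whose uniform element has 4-wise independent uniform signs (Alon et al., 1986). Define the noise
$$\zeta=\sum_{i=1}^{84kS}t_i\omega_i,$$
where the $t_i$ are uniform in $[-1,1]$, the $\omega_i$ are uniform in $W$, and all are independent. Let $Z$ be its support.

If $|w|^2\ge2M/k$, the Paley–Zygmund inequality gives $|w\cdot\omega_i|\ge k^{-1/2}$ with probability at least $1/12$. Since $|\sin s/s|\le1-1/(7k)$ for $|s|\ge k^{-1/2}$, we get
$$|\mathbb E\,e^{iw\cdot\zeta}|\le\Big(1-\frac1{84k}\Big)^{84kS}\le e^{-S}\qquad\text{for }|w|^2\ge2M/k.\tag{7}$$

Consider the $M$-ary tree of depth $R$. To each internal node $v$ attach an orthogonal matrix $O_v$, and to its $j$-th child $u$ attach the atom $g_u=O_ve_j\in\mathbb R^M$. The dictionary $\mathcal D=\{g_u\}\cup W$ has $\log|\mathcal D|\le CR\log M$. Independent Haar matrices and a union bound allow us to arrange that
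$$|g_u\cdot g_{u'}|,\ |g_u\cdot\omega|\le\vartheta:=C\sqrt{R\log M/M}\qquad(u\ne u',\ \omega\in W).$$

For coefficient vectors $c=(c_u)$ indexed by the non-root nodes, and for $x\in\mathbb R^M$, define
$$|c|_*=\max_{\text{branches }\pi}\sum_{u\in\pi}|c_u|,\qquad Tc=\sum_uc_ug_u,\qquad\|x\|=\big|(g_u\cdot x)_u\big|_*.$$
The last expression is a norm, and $\|x\|\le R|x|$.

We use two sets of coefficient vectors.

- $\mathcal C_1$ consists of the vectors that equal $\pm1$ on an initial segment of a branch, possibly empty, and vanish elsewhere.
- $\mathcal C_2$ consists of the vectors $t\,y_i^{(v)}$ with $t\in[-1,1]$, where $y_i^{(v)}$ places $y_i$ on the children of $v$.

Define the symmetric compact set
$$F_R=T(\mathcal C_1+\mathcal C_2)+Z+3\tau B_2.$$
Apart from the last summand, each of its points combines at most $S^5$ atoms with coefficients in $[-1,1]$.

Suppose that $x$ is a point of $\operatorname{conv}F_R$, or a difference of two such points, and that $c$ is its vector of tree coefficients. Incoherence gives, for large $a$,
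$$\big|\,\|x\|-|c|_*\big|\le2RS^5\vartheta+6R\tau\le\delta_*.\tag{8}$$
In particular, $\|x\|\le2R$ on $\operatorname{conv}F_R$.

For a function $h$, write $\bar h(x)=\mathbb E\,h(x+\zeta+\tau\upsilon)$, where $\upsilon$ is uniform in $B_2$ and independent of $\zeta$.

**Lemma 13.** *There is an absolute $c_0>0$ with the following property. If $h$ is a shallow network with at most $e^{c_0S}$ neurons and $|h|\le1$ on $F_R$, then some $c\in\mathcal C_1$ with $|c|_*=R$ satisfies $\bar h(Tc)\le\bar h(0)+0.015$.*

*Proof.* Let $c\in\mathcal C_1$ end at an internal node $v$, and put $x=Tc$. Let $\mu_0$ be the convolution of the image of $\eta$ under $O_v$ with the law of $\zeta$. It is symmetric and has mass zero, so it annihilates affine functions. By Lemma 12(2) and (7), $|\hat\mu_0|\le4e^{-S}$ everywhere.

The measure $\mu_0$ is supported on the star-shaped set
$$\Gamma=\bigcup_i[-1,1]\,O_vy_i+Z\subset S^5B_2,$$
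and $x+\Gamma+3\tau B_2\subset F_R$. Apply Lemma 11 to $h(x+\cdot)$. For small $c_0$ it gives
$$\Big|\int\bar h(x+O_vy)\,d\eta(y)\Big|\le1/L.$$
By Lemma 12(1), there are a child $u$ of $v$ and a sign with $\bar h(x\pm g_u)\le\bar h(x)+15/L$. Start at the root and repeat this step $R$ times. ∎

### C.4 Entropy at all scales

Write $H$ for the entropy in $\|\cdot\|$ and $H_*$ for the entropy in $|\cdot|_*$.

**Lemma 14.** *For all $\delta>0$, we have $H(F_R,\delta)\le C(r)\,R\log R\,(R/\delta)^{1/r}$. If $r<1$, the same bound holds for $\operatorname{conv}F_R$.*

*Proof.* Note that $\log M\le C\log R$ and $R\log M\le S$. We treat the scales above and below $5\delta_*$ separately.

*Large scales.* For $\delta\ge\delta_*$, (8) gives
$$H(F_R,5\delta)\le H_*(\mathcal C_1,\delta)+H_*(\mathcal C_2,\delta),$$
and likewise for the convex hulls. The first term vanishes for $\delta\ge R$, and the second for $\delta\ge1$. Otherwise, counting gives $H_*(\mathcal C_1,\delta)\le CR\log M$ and $H_*(\mathcal C_2,\delta)\le CS$. This proves the bound for $F_R$. For the convex hull with $r<1$, it suffices to show
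$$H_*(\operatorname{conv}\mathcal C_1,\delta)\le C\frac{R^2}{\delta}\log M,\qquad H_*(\operatorname{conv}\mathcal C_2,\delta)\le C\frac S\delta\log M.\tag{9}$$
We use that there are at most $(nM)^n$ rooted subtrees with $n$ non-root nodes.

Let $c$ be a convex combination of elements of $\mathcal C_1$, and let $m_u$ be the total weight of the segments through $u$. Then $|c_u|\le m_u$ and $\sum_um_u\le R$. The nodes with $m_u>\delta/R$ form, with the root, a subtree with at most $R^2/\delta$ non-root nodes. Round $c$ to multiples of $\delta/R$ on this subtree and to zero elsewhere. The error in $|\cdot|_*$ is at most $\delta$, and counting the outcomes proves the first bound.

For the second bound we may assume $\delta=1/n$ with an integer $n\le2M^{1/4}$. Let $c=\sum_{v,i}\alpha_{v,i}\,y_i^{(v)}$ with $\sum|\alpha_{v,i}|\le1$. Let $c^{(1)}$ collect the at most $n$ terms with $|\alpha_{v,i}|>\delta$. The remaining coefficients form a convex combination of vectors with at most $n$ nonzero entries, each equal to $\pm\delta$. Applying Lemma 12(3) at each node gives
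$$c=c^{(1)}+c^{(2)}+c^{(3)},\qquad\|c^{(2)}\|_1\le8S,\qquad\|c^{(3)}\|_\infty\le\delta.$$

Let $\mathcal U$ consist of the root and all nodes $v$ for which the total weight $\sum|\alpha_{v',i}|$, over $v'$ equal to or below $v$, exceeds $\delta$. This is a rooted subtree with at most $Rn+1$ nodes. Approximate $c$ as follows.

- On $\mathcal U$, round $c$ to multiples of $\delta/R$.
- On the children of nodes of $\mathcal U$ that lie outside $\mathcal U$, use the sum of two vectors. The first is $c^{(1)}$ with its coefficients $\alpha_{v,i}$ rounded to multiples of $\delta^2$. The second is $c^{(2)}$ rounded toward zero to multiples of $\delta$.
- Elsewhere, use zero.

Along any branch, the total error on $\mathcal U$ is at most $\delta$. The error at the first node outside $\mathcal U$ is at most $3\delta$. The total error below that node is at most $\delta$, by the definition of $\mathcal U$.

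The subtree and the values on it contribute $CRn\log M$ to the logarithm of the number of approximants. The vector $c^{(1)}$ contributes $Cn(R\log M+S)$. The rounded $c^{(2)}$ has at most $8Sn$ nonzero entries among $M|\mathcal U|$ positions, and contributes $CSn\log M$. This proves (9).

*Small scales.* Let $\delta<5\delta_*$. Then $S\le(5/\delta)^{4/a}$. In what follows, the exponent in $S^C$ is absolute, so $S^C$ is an arbitrarily small power of $5/\delta$ once $a$ is large.

Listing the atoms, rounding their coefficients and covering $3\tau B_2$ gives
$$H(F_R,\delta)\le S^C\log(1/\delta)+M\log_+(CR\tau/\delta)\le C\delta^{-1/r},$$
because $R\tau\le M^{-r}$.

For the convex hull with $r<1$, it suffices to prove the bound $S^C\delta^{-1}\log(1/\delta)$. If $\delta\le1/M$, this follows from the volumetric bound $M\log(6R/\delta)$.

If $\delta>1/M$, the summand $3\tau B_2$ has radius at most $\delta/4$. The map $x\mapsto(g_u\cdot x)_u$ sends each atom to a coordinate vector or zero, plus an error vector of maximum norm at most $\vartheta$. It therefore sends the rest of $\operatorname{conv}F_R$ into $S^5(B_1+E)$, where $E$ is the symmetric convex hull of the $|\mathcal D|$ error vectors. It is enough to cover $B_1$ and $E$ in the maximum norm at scale $\delta'=\delta/(8RS^5)$.

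Rounding covers $B_1$ with entropy $C\log|\mathcal D|/\delta'$. By Maurey's sampling argument (Pisier, 1981) and Hoeffding's inequality, every point of $E$ is within $\delta'$ of an average of $\lceil C\vartheta^2\log|\mathcal D|/\delta'^2\rceil$ signed error vectors. Since $\vartheta^2\le CS/M\le CS\delta$, both entropies are at most $S^C/\delta$. ∎

### C.5 Completion of the proof

Let $R$ run through the large powers of two, and choose disjoint intervals $I_R\subset[0,1]$. The norm $\|\cdot\|$ is a maximum of finitely many linear functionals. Using their values as the heights of disjoint hat functions gives a linear isometry $J_R$ into the continuous functions supported in $I_R$.

Put $\varepsilon_R=(R\log^3R)^{-r}$ and
$$F=\Big\{\sum_R\frac{\varepsilon_R}{R}\,J_Rx_R:\ x_R\in F_R\Big\}.$$
If $r<1$, replace each $F_R$ by its convex hull, so that $F$ is convex and symmetric. In both cases $F$ is a compact subset of the unit ball of $C([0,1])$. Since the supports are disjoint, Lemma 14 gives
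$$H_\infty(F,\varepsilon)\le C\sum_RR\log R\,(\varepsilon_R/\varepsilon)^{1/r}=C\varepsilon^{-1/r}\sum_R(\log R)^{-2}\le C\varepsilon^{-1/r}.$$

Given a large $K$, take the least $R$ with $K\le e^{c_0S}$. Then $R\asymp(\log K)^{r/(1+r)}$. Suppose that a shallow network $\Phi$ with $K$ neurons approximates $\|f\|_\infty^\beta$ on $F$ within $\varepsilon_R^\beta/4$.

For $x\in\mathbb R^M$, let $f_x=(\varepsilon_R/R)J_Rx$ and $h(x)=\Phi(\tilde f_x)/(3\varepsilon_R^\beta)$. This is a shallow network with $K$ neurons. Every set $F_{R'}$ contains zero, so $f_x\in F$ for $x\in F_R$. Hence
$$\Big|h(x)-\tfrac13(\|x\|/R)^\beta\Big|\le\tfrac1{12}\qquad(x\in F_R),$$
and in particular $|h|\le1$ on $F_R$.

By (8), every $c\in\mathcal C_1$ with $|c|_*=R$ then satisfies $\bar h(Tc)-\bar h(0)\ge\frac16-o(1)$. This contradicts Lemma 13. The error is therefore at least
$$\varepsilon_R^\beta/4\asymp(\log K)^{-\beta r^2/(1+r)}(\log\log K)^{-3\beta r}.\qquad∎$$

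## Appendix D. Proofs of Sections 5 and 6

**Proof of Lemma 5.** Take an $\varepsilon/8$-net $f_1,\dots,f_N$ in the supremum norm, with $\|f_i\|_\infty\le1$. It suffices to preserve the distances between net points within $\varepsilon/2$. For $p=\infty$, choose for each pair a point where $|f_i-f_k|$ is maximal. For $p<\infty$, Hoeffding's inequality and a union bound show that all empirical means of $|f_i-f_k|^p$ are accurate within $(\varepsilon/2)^p$ with the stated probability. Now use $|s-t|^p\le|s^p-t^p|$ for $s,t\ge0$. ∎

**Proof of Corollary 6.** Truncating the expansion after $O(\varepsilon^{-1/\alpha})$ terms and rounding shows that $A_1^\alpha$ satisfies Assumption 1 for every $\alpha>0$.

We use the following theorem of Ball and Pajor (1990). If $\|x_i\|\le i^{-\alpha}$ in a Hilbert space, then the closed symmetric convex hull of $(x_i)$ has entropy at most $C_\alpha\delta^{-1/(\alpha+1/2)}$. This applies in $L_2(\nu)$. It also applies to the sample vectors in $\|\cdot\|_{2,m}$, with a constant independent of $\xi$. For $\alpha>1/2$, the upper bound therefore follows from (1), Lemma 5 and Theorem 2(3).

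For an orthogonal system, the coefficient vectors of $A_1^\alpha$ include the $n$-dimensional ball $n^{-\alpha}B_1$. A volume comparison gives $H_2(A_1^\alpha,cn^{-\alpha-1/2})\ge n$, and Proposition 1 gives the lower bound.

The $j$-th hyperbolic layer contains $O(2^jj^{d-1})$ frequencies. If the real trigonometric system is ordered by layers, then $W_A^{a,b}$ lies in a multiple of $A_1^\alpha$ for every $0<\alpha<a$. Theorem 3(1) gives the upper bound. For $j\ge1$, the class also contains an $\ell_1$ ball of radius $2^{-aj}j^{(d-1)b}$ spanned by $2^{j-1}$ cosines. The same volume comparison gives the lower bound. ∎

**Proof of Corollary 7.** The class is convex, and $H_\infty(F,\varepsilon)\asymp\varepsilon^{-d/s}$ by Birman and Solomjak (1967). Apply Theorem 3(3) and Proposition 1 with $r=s/d>1$. ∎
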